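# Learning from Wasserstein-Poisoned Data: The Exact Efficiency Bound

Claude

*Autonomous unpublished manuscript*

An adversary inspects a training sample and moves its points within a Wasserstein budget. The exact minimax risk of learning from such data was known for linear problems in which the sample mean or least squares remains optimal. We determine it asymptotically for general differentiable models, including models without a likelihood, when the budget is of the same order as the sampling error. For a real-valued target and every Wasserstein order $p\in(1,\infty)$, the local minimax risk is the smallest value, over influence functions, of the sampling error plus the budget times the *variation*. For $p=2$ we also obtain the exact risk for vector targets. The lower bounds hold for all measurable learners and come from an explicit attack. In location models, the sample mean is optimal if and only if the noise is Gaussian, and it can lose a polynomial factor in the sample size.

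## 1. Introduction

Wasserstein contamination is a model of data poisoning in which every training point may be altered slightly. A sample $X=(X_1,\dots,X_n)$ is drawn from an unknown distribution $P_\theta$, an adversary replaces it with $Y$, and a learner $T$ estimates a target $g(\theta)$ from $Y$. In the joint contamination model of Chao and Dobriban [4], the minimax risk is

$$\mathcal M_n(\Theta,\varepsilon):=\inf_T\ \sup_{\theta\in\Theta}\ \sup_{Y}\Big\{\big(\mathbb E|T(Y)-g(\theta)|^p\big)^{1/p}:\ \mathbb E\,\frac1n\sum_{i=1}^n\|Y_i-X_i\|^p\le\varepsilon^p\Big\}.\tag{P}$$

For $\varepsilon=0$, the Hájek–Le Cam theorem gives the exact local asymptotics of (P) in terms of the Fisher information [14]. For $\varepsilon>0$, exact values were found in [4] for location estimation and linear prediction over classes of noise with a bounded moment. There the sample mean and least squares are minimax, and the authors suggest that classical estimators may be nearly optimal under this kind of contamination. To our knowledge, no counterpart of the Hájek–Le Cam theorem has been available. The optimal constant, the optimal learner and the worst attack were open even for logistic regression or a known Laplace location model.

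We solve this problem using an idea from distributionally robust optimization. Gao, Chen and Kleywegt [5] showed that the largest increase of an empirical average over a small Wasserstein ball is, to first order, the radius times the variation $\mathcal V$ of the integrand, an $L^q$ norm of its gradient. We apply their principle to the *influence function* $\psi$ of a learner. At radius $\varepsilon=\rho/\sqrt n$, it leads to the problem

$$\inf_{\psi}\ m_p\,\sigma(\psi)+\rho\,\mathcal V(\psi),\tag{V}$$

where $\sigma(\psi)$ is the standard deviation of $\psi$ and $m_p$ is the $L^p$ norm of a standard normal variable. The main work is to show that no learner, however irregular, improves on (V). Our results are as follows.

(I) For real-valued targets and every $p\in(1,\infty)$, the local asymptotic value of (P), multiplied by $\sqrt n$, equals (V) (Theorem 1). For vector targets and $p=2$, it equals a matrix version of (V) (Theorem 2). The data distribution need not have a density.

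(II) Every feasible point of the dual of (V) yields an attack that makes a Gaussian part of the sampling fluctuation look like a change of parameter (Theorem 3).

(III) In location models with $p=2$, the bound is the global minimax risk, and the sample mean attains it only for Gaussian noise (Theorem 4). For uniform noise we also find the sharp risk at smaller radii, where both classical estimators can be polynomially suboptimal (Theorem 5). The bound extends to semiparametric models (Corollary 1).

### 1.1. Related work

Zhu, Jiao and Steinhardt [16] and Liu and Loh [11] obtain rates under Wasserstein contamination through moduli of continuity. The closest work on (P) is [4], which also finds the rate for pointwise density estimation. An earlier version of that paper gave bounds for uniform noise. Its least favorable attack on a location model shifts all points along the error of the sample mean. This is the case of our attack in which the displacement field is constant.

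A second line of work studies infinitesimal perturbations. Bartl et al. [2] compute derivatives of robust problems with respect to the radius. Lai and Bayraktar [10] identify the gradient norm of an M-estimator's influence function as its adversarial influence. García Trillos, Jaffe and Sen [6] develop a Cramér–Rao theory for the Dirichlet energy of an estimator. Jaffe, Yang, García Trillos and Sen [9] find the optimal tradeoff between this energy and the variance of unbiased estimators, using Hellinger–Kantorovich geometry. These results do not bound (P) from below, because the gradient of a learner does not determine its response to a perturbation of size $\rho/\sqrt n$. Adding a tiny rapid oscillation to a learner makes its gradient arbitrarily large and barely changes its risk.

Optimizing influence functions over shrinking neighborhoods is classical for Huber contamination [13]. For Bayesian linear observation models, Nguyen et al. [12] show that a Wasserstein estimation game has a saddle point consisting of an affine estimator and a Gaussian distribution. Our duality argument for vector targets follows that pattern. Our lower bound combines a smooth prior, as in the van Trees inequality [7], with Stein's method in its Ornstein–Uhlenbeck form [8].

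Section 2 describes the model. Section 3 states the general results, Section 4 applies them, and Section 5 concludes. All proofs are in the appendices.

## 2. Learning under Wasserstein Contamination

Fix $p\in(1,\infty)$ with conjugate exponent $q$, and a norm $\|\cdot\|$ on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. In (P), $X\sim P_\theta^{\otimes n}$, the learner is any measurable map, and $Y$ ranges over all random samples coupled with $X$. The adversary therefore knows $\theta$ and $T$, may randomize, and may coordinate its changes across the sample.

We study the problem near a parameter value, taken to be $0\in\mathbb R^k$, and write $P=P_0$. The target $g$ takes values in $\mathbb R^r$, satisfies $g(0)=0$, and has derivative $A\in\mathbb R^{r\times k}$ at $0$. The parameter may act both by reweighting the data and by moving them.

**Assumption 1 (Differentiability).** *For $\theta$ near $0$, $P_\theta$ is the image of a distribution $Q_\theta$ under a measurable map $S_\theta:\mathbb R^d\to\mathbb R^d$. There are a centered $a\in L^2(P;\mathbb R^k)$ and a $b\in L^p(P;\mathbb R^{d\times k})$ such that*

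$$\int\Big(\sqrt{dQ_\theta}-\big(1+\tfrac12\theta^\top a\big)\sqrt{dP}\Big)^2=o(|\theta|^2),\qquad \int\|S_\theta(x)-x-b(x)\theta\|^p\,dP(x)=o(|\theta|^p).$$

With $S_\theta$ the identity, this is the usual differentiability in quadratic mean. With $Q_\theta=P$, it covers every location family. It also covers generative models $X=G_\theta(\xi)$ in which $G_0$ is injective and $\theta\mapsto G_\theta$ is differentiable in $L^p$. Such models may be supported on low-dimensional sets.

Let $\mathcal S=C_c^\infty(\mathbb R^d)$. For $\psi\in\mathcal S$, the first-order response of its mean to the parameter is

$$D\psi:=\mathbb E_P[\psi\,a+b^\top\nabla\psi]\in\mathbb R^k.$$

**Assumption 2 (Identifiability).** *The map $D:\mathcal S\to\mathbb R^k$ is onto.*

When $b=0$, this says that the Fisher information is nonsingular. For $\rho>0$, define

$$\underline R(\rho):=\lim_{c\to\infty}\liminf_{n\to\infty}\sqrt n\,\mathcal M_n\big(\{|\theta|\le c/\sqrt n\},\ \rho/\sqrt n\big),$$

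and define $\overline R(\rho)$ in the same way with $\limsup$. When they agree, their value $R(\rho)$ is the *local minimax risk*.

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. The $L^p(P)$ norm is $\|\cdot\|_{P,p}$, and $L^2_0(P)$ is the space of centered square-integrable functions. For a vector-valued $\psi$, $\nabla\psi$ is its Jacobian. The letter $N$ denotes a standard normal vector of the appropriate dimension.

## 3. Variation and the Minimax Risk

### 3.1. Influence Functions and Their Variation

**Definition 1.** An *influence function* is a $\psi=(\psi_1,\dots,\psi_r)\in\mathcal S^r$ with $D\psi_j=A^\top e_j$ for all $j$. We denote the set of these functions by $\Psi$, and put

$$\Sigma_\psi:=\operatorname{Cov}_P(\psi),\qquad G_\psi:=\mathbb E_P[\nabla\psi\,\nabla\psi^\top].$$

For a real-valued $\psi$, its standard deviation is $\sigma(\psi)$, and its *variation* [5] is $\mathcal V(\psi):=(\mathbb E_P\|\nabla\psi\|_*^q)^{1/q}$. ◇

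Each $\psi\in\Psi$ defines a learner for the local problem,

$$T_\psi(y):=\Pi\Big(\frac1n\sum_{i=1}^n\psi(y_i)-\mathbb E_P\psi\Big).\tag{1}$$

Here $\Pi$ is the projection onto a Euclidean ball of radius $c'/\sqrt n$ that contains $g(\theta)$ for all $|\theta|\le c/\sqrt n$.

### 3.2. The Efficiency Bound

**Theorem 1 (Real-valued targets).** *Let $r=1$, $p\in(1,\infty)$ and $\rho>0$. Under Assumptions 1 and 2,*

$$R(\rho)=\inf_{\psi\in\Psi}\big\{m_p\,\sigma(\psi)+\rho\,\mathcal V(\psi)\big\}.$$

**Theorem 2 (Vector targets).** *Let $p=2$ and $\rho>0$, and let $\|\cdot\|$ be Euclidean. Under Assumptions 1 and 2, for every $r\ge1$,*

$$R(\rho)^2=\inf_{\psi\in\Psi}\ \inf_{\lambda>\|G_\psi\|_{\rm op}}\Big\{\lambda\rho^2+\operatorname{tr}\big[(I-G_\psi/\lambda)^{-1}\Sigma_\psi\big]\Big\}.$$

In both cases the learners (1) approach the infimum. The second formula depends on more than the total variance and the total gradient energy, since the adversary divides one budget among the directions of the target.

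**Remark 1 (Computing the bound).** Let $p=2$, $d=k=r=1$ and $A=1$. The identity $(\sigma+\rho\mathcal V)^2=\inf_{\lambda>0}(1+\rho^2/\lambda)(\sigma^2+\lambda\mathcal V^2)$ gives

$$R(\rho)^2=\inf_{\lambda>0}\frac{1+\rho^2/\lambda}{I_\lambda},\qquad I_\lambda:=\sup_{\psi\in\mathcal S}\frac{(D\psi)^2}{\sigma(\psi)^2+\lambda\mathcal V(\psi)^2}.\tag{2}$$

The quantity $I_\lambda$ is an information in the Hellinger–Kantorovich geometry used in [9]. Suppose a centered $C^1$ function $\psi_\lambda$, bounded and with bounded derivative, satisfies

$$\mathbb E_P[\psi_\lambda\varphi+\lambda\psi_\lambda'\varphi']=D\varphi\qquad\forall\varphi\in\mathcal S.\tag{3}$$

Then $I_\lambda=D\psi_\lambda$, by the Cauchy–Schwarz inequality and approximation of $\psi_\lambda$ by elements of $\mathcal S$.

### 3.3. Least Favorable Attacks

We begin with the attack of [4] in its simplest form.

**Example 1.** Let $P_\theta=N(\theta,1)$ and $Z=\sqrt n(\bar X-\theta)$. Put $Y_i=X_i+\rho Z/\sqrt n$. The poisoned sample consists of uninformative residuals and the mean $\theta+(1+\rho)Z/\sqrt n$. Under a diffuse prior on $\theta$, it is almost independent of $Z$, so the error $(1+\rho)Z/\sqrt n$ cannot be removed. Sampling has supplied one part of this error, and the adversary has paid for the rest. ♣

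In a general model, we look for a decomposition of a parameter change into a reweighting, which sampling can supply, and a displacement, which the adversary can afford.

**Definition 2.** A *masking triple* consists of a matrix $M\in\mathbb R^{k\times s}$, a centered $u\in L^2(P;\mathbb R^s)$ with $\mathbb E_P[uu^\top]\preceq I$, and a $w\in L^p(P;\mathbb R^{d\times s})$, such that

$$M^\top D\psi=\mathbb E_P[\psi\,u+w^\top\nabla\psi]\qquad\forall\psi\in\mathcal S.\tag{M}$$

Its *cost* is $(\mathbb E\|w(x)N\|^p)^{1/p}$, where $x\sim P$ and $N$ are independent. ◇

**Theorem 3 (Lower bound).** *Let Assumption 1 hold and let $\rho>0$. Every masking triple of cost at most $\rho$ satisfies*

$$\underline R(\rho)\ge(\mathbb E|AMN|^p)^{1/p}.$$

The attack measures the fluctuation $Z$ of the sample along $u$ and moves a point $x$ by approximately $w(x)Z/\sqrt n$. Identity (M) serves as an integration-by-parts formula, even when $P$ is singular. It shows that the poisoned sample is nearly independent of $Z$ when tested against Lipschitz functions. An arbitrarily small additional budget then handles discontinuous learners.

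## 4. Applications

### 4.1. Location Models

Let $p=2$, let the norm be Euclidean, and let $P_\theta$ be the translate by $\theta\in\mathbb R^d$ of a known centered distribution $P$ with finite covariance $\Sigma$. Take $g(\theta)=\theta$. Here $a=0$, $b=I$ and $D\psi=\mathbb E_P\nabla\psi$. Assumption 2 follows by cutting off the coordinate functions far from the origin. The sample mean has worst-case risk $(\sqrt{\operatorname{tr}\Sigma}+\rho)/\sqrt n$, by Minkowski's inequality and the attack in Example 1.

**Theorem 4 (Global minimax risk).** *For every $\rho>0$,*

$$\lim_{n\to\infty}\sqrt n\,\mathcal M_n(\mathbb R^d,\rho/\sqrt n)=R(\rho)\le\sqrt{\operatorname{tr}\Sigma}+\rho.$$

*Equality holds on the right if and only if $P$ is Gaussian, possibly degenerate.*

**Example 2 (Laplace noise).** Let $P$ have density $e^{-|x|}/2$. For $\kappa>0$, integration by parts shows that $\psi(x)=\operatorname{sgn}(x)(1-e^{-\kappa|x|})$ solves (3) with $\lambda=1/(\kappa+\kappa^2)$. Since $D\psi=\kappa/(1+\kappa)$, formula (2) gives

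$$R(\rho)^2=\min_{\kappa>0}\Big\{1+\frac1\kappa+\rho^2(1+\kappa)^2\Big\}.$$

The optimal learner is a smoothed median. As $\rho\to0$, we have $R(\rho)^2-1\sim\frac32(2\rho^2)^{1/3}$. The price of poisoning is thus of order $\rho^{2/3}$, whereas it is linear in the radius in the location problem of [4]. ♣

**Example 3 (Uniform noise).** Let $P$ be uniform on $[-\frac12,\frac12]$. On this interval, (3) with $\lambda=\nu^2$ is solved by $\psi(x)=\sinh(x/\nu)/(\nu\cosh\frac1{2\nu})$. Hence

$$R(\rho)^2=\inf_{\nu>0}\ \frac12\Big(\nu+\frac{\rho^2}{\nu}\Big)\coth\frac1{2\nu}.\qquad ♣$$

The clean error in Example 3 is of order $1/n$, so much smaller budgets also matter. The same method treats them.

**Theorem 5 (Uniform noise at small radii).** *In Example 3, suppose $n^{3/2}\varepsilon_n\to\infty$ and $n^{1/2}\varepsilon_n\to0$. Then*

$$\mathcal M_n(\mathbb R,\varepsilon_n)^2=(1+o(1))\,\frac{\varepsilon_n}{\sqrt n}.$$

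At $\varepsilon_n=1/n$, the optimal squared risk is asymptotic to $n^{-3/2}$. The sample mean has squared risk at least $1/(12n)$. The midrange, which is a maximum likelihood estimator, has squared risk at least $1/(4n)$, because the adversary can raise the largest point by $n^{-1/2}$.

### 4.2. Semiparametric and Agnostic Learning

Return to general $p$ and a real-valued target. Let $\mathcal T\subset L^2_0(P)$ be a linear space and let $\varphi\in L_0^2(P)$. Suppose that every linearly independent $a_1,\dots,a_k\in\mathcal T$ is the score of a submodel that is differentiable in quadratic mean, and that the target has derivative $A=\mathbb E_P[\varphi a^\top]$ along it. This is the usual semiparametric setting [14, Chapter 25]. Extend the variation to $L^2_0(P)$ by

$$\bar{\mathcal V}(\psi):=\inf\Big\{\liminf_j\mathcal V(\psi_j):\ \psi_j\in\mathcal S,\ \psi_j-\mathbb E_P\psi_j\to\psi\text{ in }L^2(P)\Big\}.$$

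**Corollary 1.** *The supremum of $R(\rho)$ over these submodels equals*

$$\inf\big\{m_p\,\sigma(\psi)+\rho\,\bar{\mathcal V}(\psi):\ \psi\in L_0^2(P),\ \psi-\varphi\perp\mathcal T\big\}.$$

*If $\mathcal T$ is dense in $L_0^2(P)$, it equals $m_p\sigma(\varphi)+\rho\bar{\mathcal V}(\varphi)$.*

For instance, the optimal function in Example 2 is odd and hence orthogonal to all even scores. The local bound is therefore unchanged if the shape of the noise is known only to be symmetric.

**Example 4 (Newsvendor).** The optimal order quantity is an $\alpha$-quantile $x_*$ of the demand. Suppose the demand distribution is unrestricted, and $P$ has a continuous positive density $f$ near $x_*$. Then $\varphi(x)=(\alpha-1\{x\le x_*\})/f(x_*)$. By Hölder's inequality, a sequence with bounded $\mathcal V$ is equicontinuous near $x_*$, so it cannot converge to $\varphi$. Thus $\bar{\mathcal V}(\varphi)=\infty$. For any $\rho>0$, a budget of $\rho/\sqrt n$ rules out learning the order quantity at a locally uniform rate $n^{-1/2}$. ♣

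## 5. Conclusion

Under joint Wasserstein contamination, the efficiency bound is obtained by regularizing the influence function with its variation, and the dual problem describes the worst attack. The general theorems are local and asymptotic, and the learner (1) uses the center of the neighborhood. Global attainment is proved here for location models. We have not treated the endpoints $p=1,\infty$, or the exact constants for adversaries that act independently on the points or must meet their budget almost surely.

## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 1955.

[2] D. Bartl, S. Drapeau, J. Obłój, J. Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. *Proc. R. Soc. A*, 2021.

[3] S. Boyd, L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

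[4] P. Chao, E. Dobriban. Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.

[5] R. Gao, X. Chen, A. J. Kleywegt. Wasserstein distributionally robust optimization and variation regularization. *Operations Research*, 2024. First version 2017.

[6] N. García Trillos, A. Q. Jaffe, B. Sen. Wasserstein-Cramér-Rao theory of unbiased estimation. arXiv:2511.07414.

[7] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[8] F. Götze. On the rate of convergence in the multivariate CLT. *Ann. Probab.*, 1991.

[9] A. Q. Jaffe, C. Yang, N. García Trillos, B. Sen. Optimal tradeoffs between variance and sensitivity, via Hellinger-Kantorovich geometry. arXiv:2610.35858.

[10] L. Lai, E. Bayraktar. On the adversarial robustness of robust estimators. arXiv:1806.03801.

[11] Z. Liu, P.-L. Loh. Robust W-GAN-based estimation under Wasserstein contamination. arXiv:2101.07969.

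[12] V. A. Nguyen, S. Shafieezadeh-Abadeh, D. Kuhn, P. Mohajerin Esfahani. Bridging Bayesian and minimax mean square error estimation via Wasserstein distributionally robust optimization. *Math. Oper. Res.*, 2023.

[13] H. Rieder. *Robust Asymptotic Statistics*. Springer, 1994.

[14] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[15] B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.

[16] B. Zhu, J. Jiao, J. Steinhardt. Generalized resilience and robust statistics. *Ann. Statist.*, 2022.

# Proofs of Statements

## Appendix EC.1: Auxiliary Results

For $y\in(\mathbb R^d)^n$, put

$$\|y\|_n:=\sqrt n\,\Big(\frac1n\sum_i\|y_i\|^p\Big)^{1/p}.$$

At radius $\rho/\sqrt n$, the budget is an $L^p$ bound of $\rho$ on this norm of the displacement. We write $P_nf=n^{-1}\sum_if(X_i)$ and $\Delta_f=\sqrt n\,P_nf$.

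Call a sequence of smooth functions $f^n$ *tame* if their sup norms and Lipschitz constants are at most $\log n$ for large $n$. Every function in $L^t(P)$, $1\le t<\infty$, is the limit of a tame sequence: take approximants in $\mathcal S$ and run through them slowly. If the function is centered, the approximants can be centered too.

Fix $c$ and a centered tame sequence $a^n\to a$ in $L^2(P)$. For $|h|\le c$, let $\tilde Q_h$ have $P$-density proportional to $\exp(h^\top a^n/\sqrt n)$. Uniformly in $x$ and $h$,

$$\frac{d\tilde Q_h}{dP}=1+\frac{h^\top a^n}{\sqrt n}+O\Big(\frac{\log^2n}{n}\Big).\tag{EC.1}$$

In particular, this density is at most $2$ for large $n$.

**Lemma EC.1.** *Let $X\sim\tilde Q_h^{\otimes n}$ and $\theta=h/\sqrt n$. The following hold uniformly in $|h|\le c$.*

(I) *$X$ can be coupled with $X^\circ\sim P_\theta^{\otimes n}$ so that $\|(X_i^\circ-X_i-b(X_i)\theta)_i\|_n\to0$ in probability.*

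(II) *If $f^n$ is centered and tame and $f^n\to f$ in $L^2(P)$, then $\Delta_{f^n}-\mathbb E_P[fa^\top]h$ has mean $o(1)$ and converges in law to $N(0,\mathbb E_P[ff^\top])$.*

(III) *If $f\in L^1(P)$, then $P_nf\to\mathbb E_Pf$ in $L^1$. If $|f^n|\le F\log n$ for a fixed $F\in L^p(P)$, then $\mathbb E|P_nf^n-\mathbb E_Pf^n|=O(n^{-\gamma})$ for some $\gamma>0$.*

*Proof.* By (EC.1) and Assumption 1, the squared Hellinger distance between $\tilde Q_h$ and $Q_\theta$ is $o(1/n)$. Their $n$-fold products are therefore $o(1)$ apart in total variation. Couple them to agree with probability $1-o(1)$, and apply $S_\theta$ to the second sample. Part (I) follows from the assumption on $S_\theta$, the density bound and Markov's inequality.

In (II), the mean is computed from (EC.1), and the limit follows from Lindeberg's theorem.

The first claim in (III) follows by truncation. For the second, let $t=\min(p,2)$. Independent centered real variables satisfy $\mathbb E|\sum_i\xi_i|^t\le2\sum_i\mathbb E|\xi_i|^t$ [15]. Hence $P_nf^n$ is within $O(n^{1/t-1}\log n)$ of its mean in $L^1$. That mean is within $O(n^{-1/2}\log^2n)$ of $\mathbb E_Pf^n$. □

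The next lemma contains the smooth case of the expansion in [5], in the form we need.

**Lemma EC.2.** *For $\psi\in\mathcal S^r$ and all samples $x,y$,*

$$\Big|\frac1{\sqrt n}\sum_i\big[\psi(y_i)-\psi(x_i)-\nabla\psi(x_i)(y_i-x_i)\big]\Big|\le C_\psi\sqrt n\,\Big(\frac{\|y-x\|_n}{\sqrt n}\Big)^{\min(p,2)}.\tag{EC.2}$$

*If $\psi\in\Psi$ and $X^\circ\sim P_\theta^{\otimes n}$, then uniformly in $|\theta|\le c/\sqrt n$,*

$$N_n:=\frac1{\sqrt n}\sum_i\big(\psi(X_i^\circ)-\mathbb E_P\psi\big)-\sqrt n\,g(\theta)\ \Rightarrow\ N(0,\Sigma_\psi).$$

*The empirical versions $G_n$ and $\mathcal V_n$ of $G_\psi$ and $\mathcal V(\psi)$, computed on $X^\circ$, converge to them in probability.*

*Proof.* Each summand in (EC.2) is at most $C\min(\|y_i-x_i\|,\|y_i-x_i\|^2)$, and hence at most $C\|y_i-x_i\|^{\min(p,2)}$. Jensen's inequality gives (EC.2).

Use the coupling of Lemma EC.1. By (EC.2), replacing $X^\circ$ with $X$ changes the normalized sum by $\mathbb E_P[\nabla\psi\,b]h+o_P(1)$. Part (II) contributes the further shift $\mathbb E_P[\psi a^\top]h$. These shifts add to $Ah=\sqrt n\,g(\theta)+o(1)$. The last claim follows from parts (I) and (III), since the functions being averaged are bounded and Lipschitz. □

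The third lemma turns an approximate Stein identity into a lower bound for every learner.

**Lemma EC.3.** *Let $\mathcal Y$ be a finite-dimensional normed space. Let $Y\in\mathcal Y$, $U\in\mathbb R^r$ and $Z\in\mathbb R^s$ be random, with $Z$ integrable, and let $\delta>0$. Suppose that*

$$\big|\mathbb E[Z_j\phi(Y,U,Z)-\partial_{z_j}\phi(Y,U,Z)]\big|\le\delta\tag{EC.3}$$

*for all $j$ and all $C^1$ functions $\phi$ that are bounded by $1$ and $1$-Lipschitz in each of their three arguments.*

*Fix $B\in\mathbb R^{r\times s}$ and $K,\eta>0$, and put $\ell(v)=\min(|v|^p,K)$. For every measurable $T:\mathcal Y\to\mathbb R^r$, there is a measurable function $Y'$ of $(Y,U,Z)$ such that $\|Y'-Y\|\le\eta$ and*

$$\mathbb E\,\ell(T(Y')-U+BZ)\ge\mathbb E\,\ell(BN)-C\delta.$$

*The constant $C$ depends only on $B,K,\eta,p,s$.*

*Proof.* Define

$$F(y,v,z):=\sup_{y'\in\mathcal Y}\Big\{\ell(T(y')-v+Bz)-\frac{2K}\eta\|y'-y\|\Big\}.$$

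Then $0\le F\le K$, and $F$ has Lipschitz constants depending only on $B,K,\eta,p$. Put $\bar F(y,v)=\mathbb EF(y,v,N)$. Anderson's inequality [1] states that translating a centered Gaussian vector cannot increase its probability of lying in a symmetric convex set. Taking $y'=y$ therefore gives

$$\bar F(y,v)\ge\mathbb E\,\ell(T(y)-v+BN)\ge\mathbb E\,\ell(BN).$$

We claim that $|\mathbb EF(Y,U,Z)-\mathbb E\bar F(Y,U)|\le C\delta$. Mollification preserves the bounds on $F$ and approximates it uniformly, so we may take $F$ smooth with bounded derivatives. Let

$$F_t(y,v,z)=\mathbb EF\big(y,v,e^{-t}z+\sqrt{1-e^{-2t}}\,N\big),\qquad \phi=\int_0^\infty\nabla_zF_t\,dt.$$

Since $\partial_tF_t=\operatorname{div}_z\nabla_zF_t-z^\top\nabla_zF_t$, we have $z^\top\phi-\operatorname{div}_z\phi=F-\bar F$. Gaussian integration by parts gives

$$\nabla_zF_t=\frac{e^{-t}}{\sqrt{1-e^{-2t}}}\,\mathbb E\Big[N\,F\big(y,v,e^{-t}z+\sqrt{1-e^{-2t}}\,N\big)\Big].$$

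The prefactor integrates to $\pi/2$. The sup norm and Lipschitz constants of each $\phi_j$ are therefore at most $\pi/2$ times those of $F$. The claim follows from (EC.3).

Finally, $F$ is the supremum of a uniformly Lipschitz family on a separable space, so countably many $y'$ suffice. Let $Y'$ be the first of them that comes within $\min(\delta,K)$ of $F(Y,U,Z)$. Since $F\ge0$ and $\ell\le K$, we have $\|Y'-Y\|\le\eta$. Its loss is at least $F(Y,U,Z)-\delta$. □

## Appendix EC.2: Proofs for Section 3

### EC.2.1. Proof of Theorem 3

Multiplying a masking triple by a number in $(0,1)$ gives another one. We may therefore assume that the cost is at most $\rho-3\eta$ for some $\eta>0$. Subscripts on $M$, $w$ and $\beta$ denote columns.

Put $\alpha=M^\top a-u$ and $\beta=bM-w$. Then (M) reads

$$\mathbb E_P[\psi\,\alpha_j+\langle\nabla\psi,\beta_j\rangle]=0.\tag{EC.4}$$

By cutoff and mollification, this holds for every bounded $C^1$ function $\psi$ with bounded gradient.

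**Step 1: the random variables.** Choose tame sequences $u^n\to u$ in $L^2(P)$, with $u^n$ centered, and $b^n\to b$, $w^n\to w$ in $L^p(P)$. Let $\pi_c$ be a smooth density supported in $\{|h|\le c\}$, obtained by dilating a fixed one, so that $\int|\nabla\pi_c|=O(1/c)$.

Draw $h\sim\pi_c$, then $X\sim\tilde Q_h^{\otimes n}$, and independently $\xi\sim N(0,I_s)$. With $\Gamma=(I-\mathbb E_P[uu^\top])^{1/2}$, define

$$Z=\Delta_{u^n}-\mathbb E_P[ua^\top]h+\Gamma\xi,\qquad U=A(h+MZ),\qquad Y_i=X_i+\frac{b^n(X_i)h+w^n(X_i)Z}{\sqrt n}.$$

By Lemma EC.1(II), the conditional law of $Z$ tends to $N(0,I_s)$ uniformly in $h$. Hoeffding's inequality gives $\|Z\|_{L^q}=O(\log n)$.

**Step 2: integration by parts.** Let $\phi$ be as in Lemma EC.3, for the norm $\|\cdot\|_n$. Regard $\Phi=\phi(Y,U,Z)$ as a function of $(h,X,\xi)$. For fixed $n$, its gradient is $O(1+|\xi|)$. Define

$$\mathcal L_j\Phi:=M_j^\top\nabla_h\Phi-\frac1{\sqrt n}\sum_i\langle\nabla_{x_i}\Phi,\beta_j(X_i)\rangle-(\Gamma\nabla_\xi\Phi)_j.$$

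Applying (EC.4) to $\psi\,d\tilde Q_h/dP$ gives

$$\mathbb E_{\tilde Q_h}\langle\nabla\psi,\beta_j\rangle=-\mathbb E_{\tilde Q_h}[\psi\,\zeta_j],\qquad \zeta_j:=\alpha_j+n^{-1/2}h^\top(\nabla a^n)\beta_j.$$

Taking $\psi=1$ shows that $\zeta_j$ is centered under $\tilde Q_h$. Write $\bar\Delta_f=\Delta_f-\mathbb E[\Delta_f\mid h]$. The gradient in $h$ of the log-density of $X$ is $\bar\Delta_{a^n}$. Integrating by parts in $h$, in each $x_i$ and in $\xi$ yields

$$\mathbb E[\mathcal L_j\Phi]=-\mathbb E[\Phi H_j]-\int M_j^\top\nabla\pi_c(h)\,\mathbb E[\Phi\mid h]\,dh,\tag{EC.5}$$

where $H_j=M_j^\top\bar\Delta_{a^n}-\bar\Delta_{\zeta_j}+(\Gamma\xi)_j$. The last integral is $O(1/c)$. Moreover,

$$H_j-Z_j=\bar\Delta_{M_j^\top a^n-\alpha_j-u_j^n}-n^{-1/2}\bar\Delta_{h^\top(\nabla a^n)\beta_j}+\big(\mathbb E_P[u_ja^\top]h-\mathbb E[\Delta_{u^n_j}\mid h]\big).$$

The first term tends to zero in $L^2$, because its integrand tends to zero in $L^2(P)$. The second and third tend to zero in $L^1$ by Lemma EC.1(III) and (II), respectively. Hence $\mathbb E|H_j-Z_j|\to0$.

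**Step 3: the action of $\mathcal L_j$ on $(Y,U,Z)$.** Direct differentiation gives

$$\mathcal L_jZ_l=-\mathbb E_P[u_la^\top]M_j-P_n\langle\nabla u_l^n,\beta_j\rangle-(\Gamma^2)_{lj}.$$

By Lemma EC.1(III) and (EC.4), the empirical mean equals $-\mathbb E_P[u_l^n\alpha_j]$ up to $O(n^{-\gamma})$ in $L^1$. Since $M_j^\top a-\alpha_j=u_j$ and $\Gamma^2=I-\mathbb E_P[uu^\top]$, the vector

$$E_j:=\mathcal L_jZ+e_j$$

is the sum of a deterministic $o(1)$ term and a term of order $n^{-\gamma}$ in $L^1$. It follows that $\mathcal L_jU=AME_j\to0$ in $L^1$.

Next, using $\beta_j=bM_j-w_j$ and evaluating all functions at $X_i$, we get

$$\sqrt n\,\mathcal L_jY_i=(b^n-b)M_j-(w_j^n-w_j)+w^nE_j+O\Big(\frac{\log n}{\sqrt n}(1+|Z|)\|\beta_j\|\Big).$$

Take the empirical $L^p$ norm over $i$, and then expectations. The first two terms vanish by $L^p$ convergence. The third contributes $o(1)+O(n^{-\gamma}\log n)$. The last contributes $O(n^{-1/2}\log^2n)$ by Hölder's inequality. Thus $\mathbb E\|\mathcal L_jY\|_n\to0$.

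By the chain rule, $\mathcal L_j\Phi=-\partial_{z_j}\phi+o(1)$ in $L^1$, uniformly in $\phi$. Together with (EC.5), this proves (EC.3) with $\delta=O(1/c)+o(1)$.

**Step 4: the attack.** Let $T$ be any learner. Apply Lemma EC.3 to $\sqrt n\,T$ with $B=AM$. Since $U-BZ=Ah$, there is a value $|h|\le c$ for which

$$\mathbb E\big[\ell(\sqrt n\,T(Y')-Ah)\mid h\big]\ge\mathbb E\,\ell(AMN)-C/c-o(1).\tag{EC.6}$$

Here $C$ does not depend on $c$, $n$ or $T$. Fix this $h$, put $\theta=h/\sqrt n$, and couple $X$ with the clean sample $X^\circ$ of Lemma EC.1(I). That lemma gives

$$\|Y-X^\circ\|_n=\|w(\cdot)Z\|_{P,p}+o_P(1).$$

To see this, note that $Z$ is tight and that the seminorms $z\mapsto\|w(\cdot)z\|_{P_n,p}$ converge in probability, uniformly on bounded sets.

Fix $L>0$, and let $\mathcal E$ be the event that $|Z|\le L$ and $\|Y-X^\circ\|_n\le\|w(\cdot)Z\|_{P,p}+\eta$. The adversary outputs $Y''=Y'$ on $\mathcal E$, and $Y''=X^\circ$ otherwise. By the convergence of $Z$ in law,

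$$(\mathbb E\|Y''-X^\circ\|_n^p)^{1/p}\le(\rho-3\eta)+2\eta+o(1).$$

The attack is therefore admissible for large $n$. Also $\Pr(\mathcal E^c)\le\Pr(|N|\ge L)+o(1)$. Using (EC.6) and $\sqrt n\,g(\theta)=Ah+o(1)$, we obtain

$$n^{p/2}\,\mathbb E|T(Y'')-g(\theta)|^p\ge\mathbb E\,\ell(AMN)-C/c-K\Pr(|N|\ge L)-o(1).$$

All error terms are uniform in $T$. Let $n$, $L$, $c$ and $K$ tend to infinity, in that order. □

### EC.2.2. Proof of Theorem 1

Let $R^*$ denote the infimum in the statement.

*Upper bound.* Fix $\psi\in\Psi$ and $v>\mathcal V(\psi)$. For a poisoned sample $y$, put $t=\|y-X^\circ\|_n$ and $e=\sqrt n\,|T_\psi(y)-g(\theta)|$. The projection in (1) does not increase the error, and it ensures $e\le2c'$.

If $t>2c'/v$, then $e\le vt$. Otherwise, (EC.2) and Hölder's inequality give $e\le|N_n|+\mathcal V_nt+o(1)$. In both cases,

$$e\le\min(|N_n|,2c')+vt+2c'\,1\{\mathcal V_n>v\}+o(1).$$

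Minkowski's inequality and Lemma EC.2 give $\overline R(\rho)\le m_p\sigma(\psi)+v\rho$. Hence $\overline R(\rho)\le R^*$.

*Lower bound.* By Assumption 2, the function

$$z\mapsto\inf\{m_p\sigma(\psi)+\rho\mathcal V(\psi):\ \psi\in\mathcal S,\ D\psi=z\}$$

is a finite seminorm on $\mathbb R^k$. A supporting linear functional at $A^\top$ gives a vector $M$ with $AM=R^*$ and

$$|M^\top D\psi|\le m_p\sigma(\psi)+\rho\mathcal V(\psi)\qquad\forall\psi\in\mathcal S.$$

Thus $(\psi-\mathbb E_P\psi,\nabla\psi)\mapsto M^\top D\psi$ is well defined on a subspace of $L_0^2(P)\times L^q(P;\mathbb R^d)$. It has norm at most one for the norm $m_p\|\cdot\|_{P,2}+\rho\|\,\|\cdot\|_*\|_{P,q}$.

By the Hahn–Banach theorem and $L^q$–$L^p$ duality, (M) holds with some centered $u$ and some $w$ satisfying $\|u\|_{P,2}\le m_p$ and $\|w\|_{P,p}\le\rho$. Then $(M,u,w)/m_p$ is a masking triple of cost at most $\rho$. Theorem 3 gives $\underline R(\rho)\ge R^*$. □

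### EC.2.3. Proof of Theorem 2

Write $J(\psi)$ for the inner infimum, and put $J^*=\inf_{\psi\in\Psi}J(\psi)$. For $G\succeq0$ and $\lambda>\|G\|_{\rm op}$, diagonalizing $G$ shows that

$$\sup_{v\in\mathbb R^r}\big\{|z+G^{1/2}v|^2-\lambda|v|^2\big\}=z^\top(I-G/\lambda)^{-1}z.\tag{EC.7}$$

*Upper bound.* Fix $\psi\in\Psi$ and $\lambda>\|G_\psi\|_{\rm op}$, and define $e$ and $t$ as above. The linear term $n^{-1/2}\sum_i\nabla\psi(X_i^\circ)(y_i-X_i^\circ)$ equals $G_n^{1/2}v$ for some $|v|\le t$.

If $t>2c'/\sqrt\lambda$, then $e^2-\lambda t^2\le0$. For smaller $t$, use (EC.2) and (EC.7). In both cases,

$$e^2-\lambda t^2\le\min\big\{4c'^2,\ N_n^\top(I-G_n/\lambda)^{-1}N_n\big\}+o(1),$$

where the quadratic form is read as $+\infty$ if $\|G_n\|_{\rm op}\ge\lambda$. Take expectations, and use Lemma EC.2 and $\mathbb Et^2\le\rho^2$. This gives $\overline R(\rho)^2\le J^*$.

*Lower bound.* By Theorem 3, it suffices to find a masking triple with $s=k$ such that

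$$\mathbb E_P\|w\|_F^2\le\rho^2,\qquad\|AM\|_F^2\ge J^*.\tag{EC.8}$$

Fix a finite-dimensional $\mathcal S_0\subset\mathcal S$ on which $D$ is onto. Write $\bar\psi=\psi-\mathbb E_P\psi$. Let $H_1=\{\bar\psi:\psi\in\mathcal S_0\}$ and $H_2=\{\nabla\psi:\psi\in\mathcal S_0\}$, with their $L^2(P)$ inner products.

Let $\mathcal C$ be the compact convex set of positive semidefinite operators $C$ on $H_1\oplus H_2$ whose diagonal blocks satisfy $C_{11}\preceq I$ and $\operatorname{tr}C_{22}\le\rho^2$. These are exactly the Gram operators of pairs $(W_1,W_2)$ of linear maps from $H_1,H_2$ into a common Euclidean space $H$, with $\|W_1\|_{\rm op}\le1$ and $\|W_2\|_F\le\rho$. Put

$$q_C(\psi):=\langle(\bar\psi,\nabla\psi),C(\bar\psi,\nabla\psi)\rangle=|W_1\bar\psi+W_2\nabla\psi|^2.$$

We first show that

$$\max_{C\in\mathcal C}\sum_jq_C(\psi_j)\ge J(\psi)\qquad\forall\psi\in\mathcal S_0^r.\tag{EC.9}$$

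Take $H=H_1\oplus\mathbb R$, and let $W_1$ be the inclusion. Let $B:\mathbb R^r\to H$ send $e_j$ to $\bar\psi_j$, so that $B^*B=\Sigma_\psi$. The map $e_j\mapsto\nabla\psi_j$ has polar decomposition $OG_\psi^{1/2}$. Choosing $W_2=VO^*$ shows that the left side of (EC.9) is at least

$$\max\big\{\|B+VG_\psi^{1/2}\|_F^2:\ V:\mathbb R^r\to H,\ \|V\|_F\le\rho\big\}.$$

Strong Lagrangian duality holds for optimizing any quadratic function under one strictly feasible quadratic constraint [3, Appendix B.1]. By (EC.7), this maximum equals $J(\psi)$, which proves (EC.9).

The sum in (EC.9) is convex in $\psi$ and linear in $C$. The minimax theorem therefore gives a single $C\in\mathcal C$ with $\sum_jq_C(\psi_j)\ge J^*$ for all $\psi\in\Psi\cap\mathcal S_0^r$. The function

$$z\mapsto\min\{q_C(\psi):\ \psi\in\mathcal S_0,\ D\psi=z\}$$

is a nonnegative quadratic form, say $|M^\top z|^2$. Summing it over the rows of $A$ gives $\|AM\|_F^2\ge J^*$.

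Since $|M^\top D\psi|\le|W_1\bar\psi+W_2\nabla\psi|$ on $\mathcal S_0$, there is a linear contraction $O':H\to\mathbb R^k$ with

$$M^\top D\psi=O'W_1\bar\psi+O'W_2\nabla\psi\qquad\forall\psi\in\mathcal S_0.$$

Represent $O'W_1$ by $u$ and $O'W_2$ by $w$. Then $\mathbb E_P[uu^\top]\preceq I$, condition (EC.8) holds, and (M) holds on $\mathcal S_0$.

Now let $\mathcal S_0$ range over the finite-dimensional spaces containing one fixed space on which $D$ is onto. Identity (M) on that fixed space bounds $M$. For each $\mathcal S_0$, the triples with the properties just obtained form a nonempty set that is compact in the product of the Euclidean and weak $L^2$ topologies. These sets have the finite intersection property. Any common point is the required triple. □

## Appendix EC.3: Proofs for Section 4

### EC.3.1. Proof of Theorem 4

*The global risk.* The lower bound follows from Theorem 2. For the upper bound, take $\psi\in\Psi$, so that $\mathbb E_P\nabla\psi=I$ and hence $G_\psi\succeq I$. Fix $\lambda$ and $\mu>1$ with $\|G_\psi\|_{\rm op}<\mu^2<\lambda$. Let $\Pi_K$ project onto the ball of radius $K/\sqrt n$ centered at zero, and define

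$$T(y)=\bar y+\Pi_K\Big(\frac1n\sum_i\psi(y_i-\bar y)-\mathbb E_P\psi\Big).$$

This learner is translation equivariant, so we may take $\theta=0$ and $X\sim P^{\otimes n}$. Put $e=\sqrt n\,T(y)$, $t=\|y-X\|_n$ and $S_n=|N_n|+|\sqrt n\,\bar X|$. We always have $|e|\le S_n+K+t$. Since $\lambda>1$, it follows that

$$|e|^2-\lambda t^2\le\frac{\lambda}{\lambda-1}(S_n+K)^2.\tag{EC.10}$$

Suppose $S_n\le\sqrt K$. The left side of (EC.10) is negative unless $t\le(K+\sqrt K)/(\sqrt\lambda-1)$. For such $t$, (EC.2) shows that $\sqrt n$ times the argument of $\Pi_K$ is within

$$r_n:=C_K\big(n^{-1/2}+\|P_n\nabla\psi-I\|_{\rm op}\big)$$

of $N_n+G_n^{1/2}v-\sqrt n\,\bar y$, for some $|v|\le t$. Note that $r_n\to0$ in probability.

Consider the event $\mathcal E=\{S_n\le\sqrt K,\ \|G_n\|_{\rm op}\le\mu^2,\ r_n\le1\}$. On $\mathcal E$, if the projection is inactive, then (EC.7) gives

$$|e|^2-\lambda t^2\le N_n^\top(I-G_n/\lambda)^{-1}N_n+C_K'r_n.\tag{EC.11}$$

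If it is active, then $K\le\sqrt K+1+2\mu t$. In that case $e$ is a convex combination of $\sqrt n\,\bar y$ and the unprojected error, so $|e|\le\sqrt K+1+\mu t$. For large $K$, these two inequalities imply $|e|\le\sqrt\lambda\,t$. Thus (EC.11) holds on $\mathcal E$ for all $y$.

Off $\mathcal E$ we use (EC.10). The variables $S_n^2$ are uniformly integrable, and $S_n$ converges in law to a variable $S$ with Gaussian tails. The contribution of $\mathcal E^c$ is thus asymptotically at most a constant times $\mathbb E[(S+K)^2\,1\{S\ge\sqrt K\}]$, which vanishes as $K\to\infty$. Taking expectations and optimizing over $\psi$ and $\lambda$ proves the upper bound.

*Comparison with the sample mean.* Take the triple in (EC.8), with $A=I$. Since $P$ has a finite second moment, (M) extends to the coordinate functions. It gives $M=B+\mathbb E_Pw$, where $B=\mathbb E_P[xu^\top]$. The condition $\mathbb E_P[uu^\top]\preceq I$ implies $\|B\|_F^2\le\operatorname{tr}\Sigma$. Therefore

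$$R(\rho)\le\|M\|_F\le\|B\|_F+\|\mathbb E_Pw\|_F\le\sqrt{\operatorname{tr}\Sigma}+\rho.$$

If equality holds, then $w$ is almost surely constant, and $\mathbb E_P|x-Bu|^2\le\operatorname{tr}\Sigma-\|B\|_F^2=0$. Multiplying (M) by $B$ now gives

$$BB^\top\,\mathbb E_P\nabla\psi=\mathbb E_P[x\psi].$$

Applied to sines and cosines, this says that the characteristic function $\chi$ of $P$ satisfies $\nabla\chi(t)=-BB^\top t\,\chi(t)$. Hence $P$ is Gaussian.

Conversely, let $P=N(0,\Sigma)$. Take $u=\Sigma^{-1/2}x$, using the pseudoinverse. Let $w$ be the nonnegative multiple of $\Sigma^{1/2}$ with $\|w\|_F=\rho$, or any matrix of that norm if $\Sigma=0$. Gaussian integration by parts gives (M) with $M=\Sigma^{1/2}+w$, and Theorem 3 gives equality. □

### EC.3.2. Proof of Theorem 5

Write $\varepsilon=\varepsilon_n$, $\nu=\varepsilon\sqrt n$ and $m=n\nu$. Then $\nu\to0$, $m\to\infty$, and the claimed squared risk is $\nu/n$.

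*Upper bound.* Let $T(y)=\sum_ic_iy_{(i)}$ be the weighted average of the order statistics with $c_i\propto e^{-i/m}+e^{-(n+1-i)/m}$ and $\sum_ic_i=1$. By symmetry, $T$ is unbiased on clean data. Put $b_j=\sum_{i\ge j}c_i-\frac12$ for $1\le j\le n+1$. Then $\sum_jb_j=0$, and summing geometric series gives

$$\sum_ic_i^2\sim\frac1{4m},\qquad\sum_jb_j^2\sim\frac m4.$$

The clean error is $\sum_jb_jV_j$, where the spacings $(V_j)$ have the Dirichlet$(1,\dots,1)$ distribution. Its variance is therefore

$$\frac{\sum_jb_j^2}{(n+1)(n+2)}\sim\frac{\nu}{4n}.$$

Sorting is a Euclidean contraction, so an attack changes $T$ in $L^2$ by at most $|c|\sqrt n\,\varepsilon\sim\frac12\sqrt{\nu/n}$. Minkowski's inequality gives the upper bound.

*Lower bound.* On $[-\frac12,\frac12]$, let $\omega(x)=\cosh(x/\nu)/\cosh\frac1{2\nu}$. Then $0\le\omega\le1$, $\omega(\pm\frac12)=1$, $|\omega'|\le1/\nu$, and

$$\int\omega^2\sim\nu,\qquad\int(\omega')^2\sim\nu^{-1},\qquad\int(\omega'')^2\sim\nu^{-3}.$$

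Define $\tau>0$ by $n\tau^2\int(\omega')^2=1$. Thus $\tau^2\sim\nu/n$, $\tau\sqrt\nu\sim\varepsilon$ and $\tau/\nu\to0$.

Draw $h\sim\pi_c$ and, independently, $X\sim P^{\otimes n}$. The parameter is $\theta=\tau h$, and the clean sample is $X_i^\circ=X_i+\tau h$. Put

$$Z=\tau\sum_i\omega'(X_i),\qquad U=h+Z,\qquad Y_i=X_i^\circ+\tau\omega(X_i)Z.$$

Then $\mathbb EZ=0$ and $\mathbb EZ^2=1$. Equip the sample space with the norm $\|y\|=|y|/(\varepsilon\sqrt n)$, and let

$$\mathcal L=\partial_h-\tau\sum_i(1-\omega(X_i))\,\partial_{x_i}.$$

Since $1-\omega$ vanishes at both endpoints, integration by parts gives $|\mathbb E[\mathcal L\Phi+Z\Phi]|=O(1/c)$ for every $C^1$ function $\Phi$ bounded by $1$.

The variable $\mathcal LZ=-\tau^2\sum_i\big((1-\omega)\omega''\big)(X_i)$ has mean $-1$ and variance at most $n\tau^4\int(\omega'')^2=O(1/m)$. Furthermore,

$$\mathcal LU=1+\mathcal LZ,\qquad\mathcal LY_i=\tau\omega(X_i)(1+\mathcal LZ)-\tau^2\big((1-\omega)\omega'\big)(X_i)\,Z.$$

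The Cauchy–Schwarz inequality gives $\mathbb E\|\mathcal LY\|=O(m^{-1/2}+\tau/\nu)\to0$. Hence (EC.3) holds with $\delta=O(1/c)+o(1)$.

For every $h$, independence of the $X_i$ gives

$$\mathbb E\|Y-X^\circ\|^2=\frac{\tau^2}{\varepsilon^2}\Big[\Big(1-\frac1n\Big)\int\omega^2+\tau^2\int\omega^2(\omega')^2\Big]\to1.$$

Apply Lemma EC.3 to $T/\tau$ with $B=1$. For large $n$, the resulting $Y'$ is admissible at radius $(1+2\eta)\varepsilon$. Letting $n$, $c$ and $K$ tend to infinity in that order gives

$$\liminf_n\ \tau^{-2}\,\mathcal M_n\big(\mathbb R,(1+2\eta)\varepsilon\big)^2\ge1.$$

Replace $\varepsilon$ by $\varepsilon/(1+2\eta)$ and let $\eta\to0$. □

### EC.3.3. Proof of Corollary 1

Each submodel satisfies Assumption 2, because $\mathcal S$ is dense in $L^2(P)$. Its risk is therefore given by Theorem 1.

Suppose $\psi-\varphi\perp\mathcal T$ and $\bar{\mathcal V}(\psi)<\infty$. Choose $\psi_j\in\mathcal S$ whose centered versions converge to $\psi$, with $\mathcal V(\psi_j)\to\bar{\mathcal V}(\psi)$. In a fixed submodel, $D\psi_j\to A^\top$. Adding vanishing corrections from a fixed finite-dimensional subspace of $\mathcal S$ makes $D\psi_j=A^\top$ exactly. Hence $R(\rho)\le m_p\sigma(\psi)+\rho\bar{\mathcal V}(\psi)$ in every submodel.

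Conversely, suppose the supremum $R^*$ over submodels is finite. Choose increasing finite-dimensional subspaces whose union is dense in $\mathcal T$. For the $j$-th subspace, choose an influence function $\psi_j$ with $m_p\sigma(\psi_j)+\rho\mathcal V(\psi_j)\le R^*+1/j$.

A subsequence of their centered versions converges weakly in $L^2(P)$ to some $\psi$, and $\psi-\varphi\perp\mathcal T$. By Mazur's lemma, convex combinations of the tails of this subsequence converge strongly. The objective is convex, so $m_p\sigma(\psi)+\rho\bar{\mathcal V}(\psi)\le R^*$. □
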